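\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[numbers,compress]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Limits of Reordering in the Circular--Dyadic Convolution Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Replacing the discrete Fourier transform by the Hadamard transform turns a circular convolution of length $N=2^m$ into a dyadic one. Fauber and Moradzadeh analyzed the resulting error with the samples in their natural order. We give three results that allow the filter, the input and the output to be reordered independently and arbitrarily. First, no reordering has more than two error-free input or output positions. Second, the error operator has generic rank at least $N-m-1$ under every reordering, and even under rational changes of basis; this is sharp. Third, the correlation $(3/4)^{m-1}$ between the two outputs in the natural order is optimal among affine reorderings, but a reordering built from lattice points in a ball raises it to $\Omega(m^{-1/2}(3/4)^{m/2})$. No reordering exceeds $(2/N)^{1/6}$, and a recent sum--difference inequality improves this to $2N^{-0.1735}$. For Lovett's problem on approximate homomorphisms from the Boolean cube to a cyclic group, these bounds narrow the exponential rate from $[0.75,\,0.939]$ to $[0.866,\,0.887]$. We also prove two-sided bounds when the dyadic filter is refitted by least squares.
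\end{abstract}

\section{Introduction}
\label{sec:intro}

The Hadamard transform needs only additions and subtractions, and it has been proposed as a substitute for the discrete Fourier transform (DFT) in convolutional layers~\cite{pan}. The substitution replaces addition of indices modulo $N=2^m$ by XOR. Fauber and Moradzadeh~\cite{fm} describe the error this causes. They find two error-free output positions, an error operator of generic rank $N-m-1$, and an error-to-output energy ratio of $2(1-(3/4)^{m-1})$ for random signals. They also show that permuting the output cannot remove the error entirely.

These statements depend on identifying an index with its binary expansion. An implementation is free to use any other identification, and a different one for each of the filter, the input and the output, at the price of $O(N)$ data movement. It may also learn a new filter. The impossibility result of~\cite{fm} does not exclude that such choices make the error small, or confine it to a few dimensions.

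Three results measure what this freedom can achieve. First (\emph{zero-error conditions}): two error-free positions is the maximum over all reorderings (Theorem~\ref{thm:positions}). Second (\emph{operator rank}): $N-m-1$ is the minimum generic rank over all reorderings and all rational changes of basis, while real changes of basis lower the minimum to exactly $N/2-1$ (Theorem~\ref{thm:rank}). Third (\emph{error magnitude}): the natural order is optimal among affine reorderings such as Gray codes and bit reversal (Theorem~\ref{thm:affine}), but not among all reorderings. Our main result, Theorem~\ref{thm:main}, halves the exponent in the decay of the correlation and shows that a power-law decay is nevertheless unavoidable. We do not determine the optimal exponent, which we place between $0.1735$ and $0.2076$.

\section{Related Work}

\paragraph{Approximate homomorphisms.}
Lovett~\cite{lovett} asked how often an injection $f$ from $(\mathbb{Z}_2)^m$ into a cyclic group of prime order can satisfy $f(x\oplus y)=f(x)+f(y)$, and noted that binary expansion succeeds with probability $(3/4)^m$. Sanders~\cite{sanders} proved the upper bound $O(2^{-m/11})$, and his Theorem~1.3 covers every cyclic target. To our knowledge these are the best bounds previously stated for the problem. Corollary~\ref{cor:lovett} improves both. The related problem of choosing digits to minimize carries is studied in~\cite{alon,dss}.

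\paragraph{Sum--difference inequalities.}
Katz and Tao~\cite{kt} proved the sum--difference inequality with exponent $11/6$, which has recently been lowered~\cite{farnamfar}. Our upper bound on the correlation is a reduction to this inequality, and its numerical exponents are due to those authors. In the other direction, Shin~\cite{shin} and, concurrently, singletaps~\cite{singletaps} showed that the sum--difference exponent is at least $\log 12/\log 4=2+\log_2(\sqrt3/2)$; see~\cite{singletaps,zong} for the connection with the repeated GHZ game. These are the works closest to our lower bound, which has the same Gaussian exponent, and we claim no priority for that constant. A sum--difference example need not give a reordering, however. For that, the same additive relations must embed injectively both in $(\mathbb{Z}_2)^m$ and in a cyclic group of the same order. We obtain the two embeddings by averaging over random sublattices, a standard device~\cite{loeliger}. The constants $\sqrt3/2$ and $4/(3\sqrt3)$ that appear below come from the geometry of the sharp Young inequality~\cite{beckner}.

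\paragraph{Bilinear complexity and modular addition.}
Winograd~\cite{winograd} showed that circular convolution over an infinite field of characteristic zero needs $2N-t$ multiplications, where $t$ counts the irreducible factors of $z^N-1$. Theorem~\ref{thm:rank} applies the substitution argument behind such bounds~\cite{winograd,as} to the matrix rank of the error. Theorem~\ref{thm:affine} uses the linear equivalence, due to Schulte-Geers~\cite{sg}, between the graph of addition modulo $2^m$ and the graph of a quadratic map.

\section{Preliminaries}

We keep the notation of~\cite{fm}: $N=2^m$ with $m\ge2$, the filter is $u\in\mathbb{R}^N$, and the input is $v\in\mathbb{R}^N$. An index in $\{0,\ldots,N-1\}$ is read as an element of $\mathbb{Z}_N$ under $+$, and of $(\mathbb{Z}_2)^m$ under $\oplus$. Logarithms are to base $2$.

\subsection{Circular and Dyadic Convolution}

The two convolutions are $y_{\mathrm C}=\mathbf{C}^u v$ and $y_{\mathrm D}=\mathbf{H}^u v$, where $(\mathbf{C}^u)_{n,j}=u[n-j]$ and $(\mathbf{H}^u)_{n,j}=u[n\oplus j]$. The matrix $\mathbf{C}^u$ represents multiplication by $u(z)=\sum_k u[k]z^k$ modulo $z^N-1$. If $H_m$ is the Hadamard matrix with entries $\pm1$, then:
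\begin{equation}
\label{eq:diag}
\mathbf{H}^u=N^{-1}H_m\,\mathrm{diag}(H_m u)\,H_m
\end{equation}

\subsection{Reordered Dyadic Convolution}

\begin{definition}[Reordering]
A \emph{reordering} is a triple $\pi=(\alpha,\beta,\gamma)$ of permutations of $\{0,\ldots,N-1\}$. Its output $y_\pi=\mathbf{H}^u_\pi v$ is given by:
\begin{equation}
y_\pi[\gamma(n)]=\sum_{j=0}^{N-1}u[\alpha(n\oplus j)]\,v[\beta(j)]
\end{equation}
It is \emph{affine} if $\alpha,\beta,\gamma$ are affine maps of $(\mathbb{Z}_2)^m$. The \emph{natural order} $\mathrm{id}$ consists of three identity maps.
\end{definition}

\noindent The product $u[\alpha(x)]v[\beta(y)]$ is sent to position $\alpha(x)+\beta(y)$ by $y_{\mathrm C}$, and to position $\gamma(x\oplus y)$ by $y_\pi$. The \emph{matching set} and its density are:
\begin{equation}
S_\pi\triangleq\{(x,y):\alpha(x)+\beta(y)=\gamma(x\oplus y)\},\qquad \mu(\pi)\triangleq|S_\pi|/N^2
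\end{equation}
For refitted filters we need a second quantity:
\begin{equation}
T_\pi[a,k]\triangleq\bigl|\{j:\gamma(j\oplus k)-\beta(j)=a\}\bigr|,\qquad \nu(\pi)\triangleq\|T_\pi\|_F^2/N^3
\end{equation}

\subsection{Expected Error}

In the \emph{i.i.d.\ model} all entries of $u$ and $v$ are independent with mean zero, and have positive variances $\sigma_u^2$ and $\sigma_v^2$ respectively. The $N^2$ products $u[a]v[b]$ are then uncorrelated. A matching product cancels from $y_{\mathrm C}-y_\pi$, and every other product occurs at two positions. Hence:
\begin{equation}
\label{eq:ratio}
\frac{\mathbb{E}\|y_{\mathrm C}-y_\pi\|_2^2}{\mathbb{E}\|y_{\mathrm C}\|_2^2}=2\bigl(1-\mu(\pi)\bigr)
\end{equation}
Thus $\mu(\pi)$ is the correlation between the two outputs.

Now allow the dyadic filter $w$ to be chosen after seeing $u$. We have $\mathbf{H}^w_\pi=\sum_k w[\alpha(k)]\Pi_k$, where $\Pi_k$ is the permutation matrix with ones at the positions $(\gamma(j\oplus k),\beta(j))$. These matrices are orthogonal in the Frobenius inner product, have squared norm $N$, and satisfy $\langle\mathbf{C}^u,\Pi_k\rangle_F=(T_\pi^\top u)[k]$. Orthogonal projection gives:
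\begin{equation}
\label{eq:projection}
\min_w\|\mathbf{C}^u-\mathbf{H}^w_\pi\|_F^2=N\|u\|_2^2-N^{-1}\|T_\pi^\top u\|_2^2
\end{equation}
Since $\mathbb{E}_v\|\mathbf{M}v\|_2^2=\sigma_v^2\|\mathbf{M}\|_F^2$ for every matrix $\mathbf{M}$, it follows that:
\begin{equation}
\label{eq:refit}
\frac{\mathbb{E}_u\min_w\mathbb{E}_v\|(\mathbf{C}^u-\mathbf{H}^w_\pi)v\|_2^2}{\mathbb{E}\|y_{\mathrm C}\|_2^2}=1-\nu(\pi)
\end{equation}
Thus $\nu(\pi)$ is the fraction of output energy that the best dyadic filter captures.

\subsection{Additive Energy and the Sum--Difference Exponent}

For an injection $f:(\mathbb{Z}_2)^m\to\mathbb{Z}_q$, let $\Gamma_f=\{(x,f(x))\}$ be its graph in $G=(\mathbb{Z}_2)^m\times\mathbb{Z}_q$. Put $r_f(d)=|\{P\in\Gamma_f:P+d\in\Gamma_f\}|$. The \emph{additive energy} of $f$ is $\mathcal{E}(f)=\sum_{d\in G} r_f(d)^2$. For $q=N$, the quantity $\|T_\pi\|_F^2$ counts the solutions of $P-Q=P'-Q'$ with $P,P'\in\Gamma_\gamma$ and $Q,Q'\in\Gamma_\beta$. By Cauchy--Schwarz:
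\begin{equation}
\label{eq:energy}
N^3\nu(\pi)=\sum_d r_\beta(d)\,r_\gamma(d)\le\sqrt{\mathcal{E}(\beta)\,\mathcal{E}(\gamma)}
\end{equation}
with equality when $\beta=\gamma$.

Write $\mathbb{H}$ for Shannon entropy. Call $\kappa$ \emph{admissible} if all finitely supported, possibly dependent, random variables $X,Y$ in every abelian group satisfy:
\begin{equation}
\label{eq:sd}
\mathbb{H}(X-Y)\le\kappa\,\max\{\mathbb{H}(X),\,\mathbb{H}(Y),\,\mathbb{H}(X+Y)\}
\end{equation}
Farnamfar's computer-assisted bound for all abelian groups~\cite{farnamfar} states that $\kappa=1.826416\ldots$ is admissible. We use it only to obtain the numerical exponent $0.1735$.

\section{Results}
\label{sec:results}

\subsection{Zero-Error Conditions under Reordering}

An output (respectively input) position is \emph{error-free} if the corresponding row (respectively column) of $\mathbf{C}^u-\mathbf{H}^u_\pi$ vanishes for every $u$. The natural order has two of each kind~\cite[Theorem~1, Corollary~2]{fm}. The first result shows that this cannot be exceeded.

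\begin{theorem}[Error-free positions]\label{thm:positions}
Under any reordering, two distinct error-free output positions differ by $N/2$, and the same holds for input positions. There are therefore at most two of each kind.
\end{theorem}

\noindent\textit{Proof.} Suppose the outputs $\gamma(n)$ and $\gamma(n')$ are error-free, and let $k=n\oplus n'$. For every $x$, both $(x,x\oplus n)$ and $(x\oplus k,x\oplus n)$ lie in $S_\pi$. Subtracting the two relations gives $\alpha(x\oplus k)-\alpha(x)=\gamma(n')-\gamma(n)$. Replacing $x$ by $x\oplus k$ negates the left side, so $2(\gamma(n')-\gamma(n))=0$ in $\mathbb{Z}_N$.

For error-free inputs $\beta(j)$ and $\beta(j')$, put $k=j\oplus j'$. The pairs $(x,j)$ and $(x\oplus k,j')$ give $\alpha(x\oplus k)-\alpha(x)=\beta(j)-\beta(j')$, and we conclude in the same way. $\square$

\subsection{Null-Space Structure under Changes of Basis}

The second result allows linear processing on all three sides. For a field $F\subseteq\mathbb{R}$, let $t_F$ be the number of irreducible factors of $z^N-1$ over $F$. Thus $t_{\mathbb{Q}}=m+1$ and $t_{\mathbb{R}}=N/2+1$. \emph{Generic} means outside a proper algebraic subset of $\mathbb{R}^N$.

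\begin{theorem}[Minimum generic rank]\label{thm:rank}
Let $\mathbf{A}$ be an invertible $N\times N$ matrix over $F$, and let $\mathbf{P},\mathbf{P}'$ be any real $N\times N$ matrices. For generic $u$:
\begin{equation}
\mathrm{rank}\bigl(\mathbf{C}^u-\mathbf{P}\,\mathbf{H}^{\mathbf{A}u}\,\mathbf{P}'\bigr)\ge N-t_F
\end{equation}
The bounds $N-m-1$ for $F=\mathbb{Q}$ and $N/2-1$ for $F=\mathbb{R}$ are both attained.
\end{theorem}

\noindent\textit{Proof.}

\smallskip
\noindent\textit{(i) Lower bound.} The columns of $(H_m\mathbf{A})^{-1}$ form a basis of $F^N$. Regard them as polynomials. Their span contains $1$, so for each irreducible factor of $z^N-1$ we can choose a column that it does not divide. Let $W$ be the $F$-span of the chosen columns, of which there are at most $t_F$.

The multiples of any one factor form a proper subspace of $W$. Since $F$ is infinite, some $u^*\in W$ avoids all these subspaces. Then $u^*(z)$ is coprime to $z^N-1$, so $\mathbf{C}^{u^*}$ is invertible. On the other hand, $H_m\mathbf{A}u^*$ has at most $t_F$ nonzero entries, so $\mathbf{H}^{\mathbf{A}u^*}$ has rank at most $t_F$ by equation~\eqref{eq:diag}. Some minor of order $N-t_F$ of the error operator is therefore nonzero at $u^*$. This minor is a polynomial in $u$, so it is nonzero generically.

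\smallskip
\noindent\textit{(ii) Equality over $\mathbb{Q}$.} Take all three matrices to be the identity; the kernel is the one found in~\cite{fm}. For $n\ne k$, the lowest set bit of both $(n-k)\bmod N$ and $n\oplus k$ is the lowest bit at which $n$ and $k$ differ. If $v[j]$ depends, for $j\neq0$, only on the lowest set bit of $j$, then $\sum_k u[k]v[n-k]=\sum_k u[k]v[n\oplus k]$ term by term. Such $v$ form a space of dimension $m+1$.

\smallskip
\noindent\textit{(iii) Equality over $\mathbb{R}$.} In the real Fourier basis, $\mathbf{C}^u$ consists of two scalar blocks and $N/2-1$ blocks of the form:
\[
\begin{pmatrix}a&-b\\ b&a\end{pmatrix}
=a\begin{pmatrix}1&0\\-1&0\end{pmatrix}
+b\begin{pmatrix}0&-1\\0&-1\end{pmatrix}
+(a+b)\begin{pmatrix}0&0\\1&1\end{pmatrix}
\]
Discard the last term in each such block. What remains is a combination of $N$ fixed rank-one matrices whose coefficients are $N$ independent linear forms in $u$. By equation~\eqref{eq:diag} it can be written as $\mathbf{P}\mathbf{H}^{\mathbf{A}u}\mathbf{P}'$ with $\mathbf{A}$ invertible. The discarded part has rank at most $N/2-1$. $\square$

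\begin{corollary}[Largest zero-error subspace]
For every reordering, $\dim\ker(\mathbf{C}^u-\mathbf{H}^u_\pi)\le m+1$ for generic $u$. The filters with $\mathbf{C}^u=\mathbf{H}^u_\pi$ also form a space of dimension at most $m+1$.
\end{corollary}

\noindent\textit{Proof.} Permutation matrices are rational, which gives the first claim. A filter with zero error lies in the kernel of $\mathbf{C}^v-\mathbf{H}^v_{(\beta,\alpha,\gamma)}$ for every $v$, which gives the second. $\square$

\medskip
\noindent\textbf{Remark (The natural order).} Theorem~\ref{thm:rank} also closes a gap in the proof of~\cite[Theorem~6]{fm}. Step~1 of Appendix~C there compares coefficients of the $u[a]$ in an identity whose other factors may themselves depend on $u$. That step is not valid in general: a generic $3\times3$ skew-symmetric matrix is singular, although these matrices have no common null vector. Parts (i) and (ii) above confirm the stated rank.

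\subsection{Expected Error under Affine Reorderings}

The third result concerns $\mu$ and $\nu$. We begin with affine reorderings, where the optimum can be found exactly.

\begin{theorem}[Optimality among affine reorderings]\label{thm:affine}
Every affine reordering satisfies:
\begin{equation}
\mu(\pi)\le(3/4)^{m-1}\qquad\text{and}\qquad\nu(\pi)\le(3/4)^{m-1}
\end{equation}
The natural order attains both bounds.
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:affine}. $\square$

\subsection{Expected Error under Arbitrary Reorderings}

Without the affine restriction, both quantities can be increased by a factor exponential in $m$.

\begin{theorem}[Optimal correlation and captured energy]\label{thm:main}
There is an absolute constant $c>0$ such that, for all $m\ge2$ and every admissible $\kappa$:
\begin{align}
\frac{c}{\sqrt m}\Bigl(\frac{\sqrt3}{2}\Bigr)^{m}
&\le\max_\pi\mu(\pi)\le\min\bigl\{(2/N)^{1/6},\;2N^{\kappa-2}\bigr\}\label{eq:main-mu}\\
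\frac{c}{\sqrt m}\Bigl(\frac{4}{3\sqrt3}\Bigr)^{m}
&\le\max_\pi\nu(\pi)\le(2/N)^{1/4}\label{eq:main-nu}
\end{align}
Each lower bound is met by a reordering with $\alpha=\beta=\gamma$. By~\cite{farnamfar}, the upper bound in~\eqref{eq:main-mu} is at most $2N^{-0.1735}$.
\end{theorem}

\noindent\textit{Proof sketch.} For the upper bounds, sums and differences coincide in $(\mathbb{Z}_2)^m$, whereas in a cyclic group a sum and a difference determine the summands up to two choices. A configuration that is additive in both groups is therefore determined by unusually few of its values. For the lower bounds, give each integer point of a large ball in $\mathbb{R}^m$ two labels: its parity vector, and its image under a random homomorphism to $\mathbb{Z}_N$. Both labels respect addition. Restricting to a few cosets of a random sublattice makes both nearly injective while keeping the density of additive relations. Full proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

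\medskip
\noindent\textbf{Remark (Size of the gain).} Here $\sqrt3/2=0.8660\ldots$ and $4/(3\sqrt3)=0.7698\ldots$, against $0.75$ for the natural order. By equation~\eqref{eq:ratio}, the natural error-to-output ratio is $2-\Theta(N^{-0.4150\ldots})$. The optimal ratio is at most $2-\Omega(N^{-0.2076})$ and at least $2-4N^{-0.1735}$.

\begin{corollary}[Lovett's problem]\label{cor:lovett}
For every integer $q\ge 2^m$, with $x,y$ independent and uniform in $(\mathbb{Z}_2)^m$:
\begin{equation}
\frac{c}{\sqrt m}\Bigl(\frac34\Bigr)^{m/2}\le\max_f\;\mathbb{P}\bigl[f(x\oplus y)=f(x)+f(y)\bigr]\le 2\cdot2^{-0.1735\,m}
\end{equation}
where $f$ ranges over injections $(\mathbb{Z}_2)^m\to\mathbb{Z}_q$.
\end{corollary}

\noindent\textit{Proof.} Appendices~\ref{app:upper} and~\ref{app:lower} treat injections into $\mathbb{Z}_q$ for every $q\ge N$. Take $\kappa=1.8265$. $\square$

\begin{corollary}[Approximately representable filters]\label{cor:approx}
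Fix a reordering $\pi$ and $0<\eta\le1$. Suppose that every filter $u$ in a subspace $W$ admits some $w$ with $\|\mathbf{C}^u-\mathbf{H}^w_\pi\|_F^2\le(1-\eta)\|\mathbf{C}^u\|_F^2$. Then $\dim W\le2^{1/4}N^{3/4}/\eta$.
\end{corollary}

\noindent\textit{Proof.} By equation~\eqref{eq:projection}, each unit vector $u\in W$ has $\|T_\pi^\top u\|_2^2\ge\eta N^2$. Summing over an orthonormal basis gives $\eta N^2\dim W\le\|T_\pi\|_F^2=N^3\nu(\pi)$. Now apply~\eqref{eq:main-nu}. $\square$

\section{Discussion}

\paragraph{What depends on the ordering.}
Two of the quantities in~\cite{fm}, the number of error-free positions and the dimension of the null space, are already extremal in the natural order. The second has an arithmetic explanation, since $m+1$ is the number of cyclotomic factors of $z^N-1$. The correlation $(3/4)^{m-1}$ is different: it is optimal only among affine orderings.

\paragraph{Implications for learned filters.}
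Under the i.i.d.\ model, one Hadamard convolution with any fixed reordering and an optimally trained filter captures at most a fraction $(2/N)^{1/4}$ of the circular output energy. Corollary~\ref{cor:approx} gives a version with no distributional assumption on the filter. Our lower bounds are asymptotic. The constant $c$ is small, and we claim no gain at practical signal lengths.

\paragraph{The remaining gap.}
The optimal exponents in Theorem~\ref{thm:main} remain open. The upper bound in~\eqref{eq:main-mu} shows that a reordering exponentially better than ours would force every admissible $\kappa$ above $\log12/\log4$, the value reached in~\cite{shin,singletaps}. Conversely, if that value is admissible, then $\sqrt3/2$ is the exact rate, both here and in Lovett's problem.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:affine} (Affine Reorderings)}
\label{app:affine}

\noindent\textit{Step 1: The natural order.} We have $(j\oplus k)-j=k-2(j\wedge k)$, where $\wedge$ is bitwise AND. Let $s(k)=\mathrm{popcount}(k\bmod N/2)$. Modulo $N$, this expression takes $2^{s(k)}$ values, each for $N2^{-s(k)}$ choices of $j$, and one of the values is $k$. Hence $|S_{\mathrm{id}}|=N\sum_k2^{-s(k)}$ and $\|T_{\mathrm{id}}\|_F^2=N^2\sum_k2^{-s(k)}$. Since $\sum_k2^{-s(k)}=2(3/2)^{m-1}$, we get $\mu(\mathrm{id})=\nu(\mathrm{id})=(3/4)^{m-1}$. The value of $\mu(\mathrm{id})$ is that of~\cite[Corollary~8]{fm}.

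\medskip
\noindent\textit{Step 2: The bound on $\nu$.} If $f$ is an affine permutation, then $\Gamma_f=\{(f^{-1}(a),a)\}$ is the image of $\Gamma_{\mathrm{id}}$ under an automorphism of $G$ followed by a translation. Thus $\mathcal{E}(f)=\mathcal{E}(\mathrm{id})$, and equation~\eqref{eq:energy} gives $\nu(\pi)\le\nu(\mathrm{id})$.

\medskip
\noindent\textit{Step 3: The graph of addition.} View $\mathcal{G}=\{(a,b,n):n=a+b\bmod N\}$ as a subset of $(\mathbb{Z}_2)^{3m}$. With subscripts denoting bits, put:
\[
k_i=a_i\oplus b_i\oplus n_i,\qquad a_i'=a_i\oplus k_i,\qquad b_i'=b_i\oplus k_i,\qquad l_i=k_i\oplus k_{i+1}\quad(i\le m-2)
\]
The following blocks form a linear coordinate system: $k_0$, then $(a_i',b_i',l_i)$ for $0\le i\le m-2$, then $(a_{m-1}',b_{m-1}')$. A point lies in $\mathcal{G}$ exactly when the $k_i$ are the carries, that is, when $k_0=0$ and $k_{i+1}=\mathrm{majority}(a_i,b_i,k_i)=k_i\oplus a_i'b_i'$. In these coordinates:
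\[
\mathcal{G}=\{0\}\times\Delta^{m-1}\times(\mathbb{Z}_2)^2,\qquad\Delta=\{000,\,100,\,010,\,111\}
\]
The points of $\Delta$ are affinely independent, so an affine subspace of dimension $d$ contains at most $d+1$ of them.

\medskip
\noindent\textit{Step 4: The bound on $\mu$.} For affine $\pi$, the set $\mathcal{L}=\{(\alpha(x),\beta(y),\gamma(x\oplus y))\}$ is an affine subspace of dimension $2m$, and $|S_\pi|=|\mathcal{G}\cap\mathcal{L}|$. Reveal a point of $\mathcal{L}$ one block at a time. Given the earlier blocks, each block ranges over an affine subspace whose dimension does not depend on their values, and these dimensions sum to $2m$. Call them $d_0,\ldots,d_{m-2}$ for the three-bit blocks and $e\le2$ for the last block, so that $\sum_i d_i\le2m-e$. Since $d+1\le3(4/3)^{d-2}$ for $d=0,1,2,3$:
\[
|S_\pi|\le2^e\prod_{i=0}^{m-2}(d_i+1)\le2^e\,3^{m-1}(4/3)^{2-e}\le4\cdot3^{m-1}
\]
Dividing by $N^2=4^m$ gives the claim. $\square$

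\section{Proof of the Upper Bounds (Theorem~\ref{thm:main})}
\label{app:upper}

Let $\alpha,\beta,\gamma,f$ be injections $(\mathbb{Z}_2)^m\to\mathbb{Z}_q$. We use two facts about a point $P$ on the graph of any one of them.
\begin{itemize}
\item[(a)] The first coordinate of $P$ determines $P$.
\item[(b)] The value $2P$ determines $P$ up to two choices. Indeed, doubling is at most two-to-one on $\mathbb{Z}_q$, and the second coordinate determines $P$ by injectivity.
\end{itemize}

\noindent\textit{Step 1: Reduction to sums and differences.} Assume $S_\pi\ne\emptyset$, and choose $(x,y)$ uniformly from it. Put $X=(x,\alpha(x))$, $Y=(y,\beta(y))$ and $Z=X+Y$. Then $Z\in\Gamma_\gamma$, so each of $X,Y,Z$ has entropy at most $m$.

The points $X-Y$ and $Z$ have the same first coordinate. By (a), $X-Y$ determines $Z$, and hence $2X=(X-Y)+Z$. By (b), it determines $(X,Y)$ up to two choices. Equation~\eqref{eq:sd} now gives $\log|S_\pi|-1\le\mathbb{H}(X-Y)\le\kappa m$, which is $\mu(\pi)\le2N^{\kappa-2}$.

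\medskip
\noindent\textit{Step 2: The exponent $1/6$.} We give an entropy form of the Katz--Tao argument~\cite{kt}. Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $Z$. Then:
\[
h\triangleq\mathbb{H}(X,Y,X',Y')=2\,\mathbb{H}(X,Y)-\mathbb{H}(Z)\ge2\log|S_\pi|-m
\]
Put $D=X-X'=Y'-Y$ and $D'=X-Y'=X'-Y$. The variable $D$ is a function of $(X,X')$ and also of $(Y,Y')$. Submodularity gives $\mathbb{H}(D)+h\le\mathbb{H}(X,X')+\mathbb{H}(Y,Y')\le4m$. The pairs $(X,Y')$ and $(X',Y)$ likewise give $\mathbb{H}(D')+h\le4m$.

Since $D+D'=X-Y$, Step~1 shows that $(D,D')$ determines $(X,Y,X',Y')$ up to two choices. Therefore $h\le1+2(4m-h)$, that is, $3h\le8m+1$. It follows that $6\log|S_\pi|\le11m+1$, which is $\mu(\pi)\le(2/N)^{1/6}$.

\medskip
\noindent\textit{Step 3: Counting cubes.} Let $r(d,e)$ count the points $P$ for which $P$, $P+d$, $P+e$ and $P+d+e$ all lie in $\Gamma_f$. Then $U=\sum_{d,e}r(d,e)^2$ counts the tuples $(P,d,e,g)$ for which all eight points $P+\epsilon_1d+\epsilon_2e+\epsilon_3g$, with $\epsilon_i\in\{0,1\}$, lie in $\Gamma_f$. Consider four of them:
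\[
P_0=P,\qquad P_1=P+d+e,\qquad P_2=P+d+g,\qquad P_3=P+e+g
\]
Their first coordinates have XOR zero, so $P_0,P_1,P_2$ determine $P_3$ by (a). Next, $2(P+d)=P_0+P_1+P_2-P_3$, so (b) leaves at most two choices for $P+d$. Each choice determines $d$, $e$ and $g$. Hence $U\le2N^3$.

\medskip
\noindent\textit{Step 4: From cubes to energy.} We need the inequality $\mathcal{E}(f)^4\le N^8U$ (see~\cite{shkredov}), and include a proof. Write $r(d)=r_f(d)$, so that $\sum_e r(d,e)=r(d)^2$ and $\sum_d r(d)=N^2$. The sums below run over pairs with $r(d,e)>0$. The AM--GM inequality with the symmetry of $r(d,e)$, and Cauchy--Schwarz, give respectively:
\[
\sum_{d,e}\frac{r(d,e)}{\sqrt{r(d)r(e)}}\le\sum_{d,e}\frac{r(d,e)}{r(d)}=N^2,
\qquad
\sum_{d,e}r(d,e)\sqrt{r(d)r(e)}\le N^2\sqrt U
\]
By Cauchy--Schwarz again, $\mathcal{E}(f)^2=\bigl(\sum_{d,e}r(d,e)\bigr)^2\le N^4\sqrt U$. With Step~3 this gives $\mathcal{E}(f)^4\le2N^{11}$. Applying this to $\beta$ and $\gamma$ in equation~\eqref{eq:energy} yields $\nu(\pi)\le(2/N)^{1/4}$. $\square$

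\section{Proof of the Lower Bounds (Theorem~\ref{thm:main})}
\label{app:lower}

Fix $q\ge N$. We construct an injection $f:(\mathbb{Z}_2)^m\to\mathbb{Z}_q$ with many matching pairs, and another with large energy. For $q=N$, the reorderings $(f,f,f)$ then prove the theorem. An injection with $f(0)=0$ has at least one matching pair and positive energy, so by decreasing $c$ we may assume $m\ge7$. The constants $c_i>0$ below are absolute.

\medskip
\noindent\textit{Step 1: Two volumes.} Let $\mathcal{B}$ be the unit ball of $\mathbb{R}^m$, and let $\omega_m$ be its volume. Define:
\begin{align*}
V_2&=\omega_m^{-2}\,\mathrm{vol}\{(x,y):x,\,y,\,x+y\in\mathcal{B}\}\\
V_3&=\omega_m^{-3}\,\mathrm{vol}\{(x,y,d):x,\,x+d,\,y,\,y+d\in\mathcal{B},\ \|d\|_2>1\}
\end{align*}
Two unit balls with centers at distance $t\le2$ intersect in volume $\omega_m\ell(t)$, where:
\[
\ell(t)=\frac{2\omega_{m-1}}{\omega_m}\int_{t/2}^1(1-s^2)^{(m-1)/2}\,ds\ge\frac{c_1}{\sqrt m}\Bigl(1-\frac{t^2}{4}\Bigr)^{(m+1)/2}
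\]
For the inequality, insert the factor $s\le1$ in the integrand and use $\omega_{m-1}/\omega_m=\Theta(\sqrt m)$. Since $\ell$ is decreasing:
\begin{equation}
\label{eq:V2}
V_2=\int_0^1\ell(t)\,mt^{m-1}\,dt\ge\ell(1)\ge\frac{c_2}{\sqrt m}\Bigl(\frac{\sqrt3}{2}\Bigr)^m
\end{equation}
On $[1,2]$, the function $\psi(t)=t(1-t^2/4)$ attains its maximum $4/(3\sqrt3)$ at $t_0=2/\sqrt3$. On $[t_0,\,t_0+m^{-1/2}]\subset[1,\,1.6]$ it is at least $(1-2/m)\psi(t_0)$. Hence:
\begin{equation}
\label{eq:V3}
V_3=\int_1^2\ell(t)^2\,mt^{m-1}\,dt\ge c_1^2\int_1^2\Bigl(1-\frac{t^2}{4}\Bigr)^2\psi(t)^{m-1}\,dt\ge\frac{c_3}{\sqrt m}\Bigl(\frac{4}{3\sqrt3}\Bigr)^m
\end{equation}

\medskip
\noindent\textit{Step 2: Patterns.} Let $B=\mathbb{Z}^m\cap R\mathcal{B}$. All $o(1)$ terms refer to $R\to\infty$ with $m$ and $q$ fixed. We treat two cases in parallel.
\begin{itemize}
\item \textbf{Case $k=2$.} A \emph{pattern} is a pair $(x,y)$ whose \emph{vertices} $x,\,y,\,x+y$ lie in $B$.
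\item \textbf{Case $k=3$.} A \emph{pattern} is a triple $(x,y,d)$ with $\|d\|_2>R$ whose \emph{vertices} $x,\,x+d,\,y,\,y+d$ lie in $B$.
\end{itemize}
The regions in Step~1 are bounded, with positive volume and boundary of measure zero. There are therefore $(V_k+o(1))|B|^k$ patterns, and a uniformly random pattern is asymptotically equidistributed modulo every fixed integer.

\medskip
\noindent\textit{Step 3: The random labeling.} By Bertrand's postulate, choose a prime $p$ with:
\[
144|B|/N\le p\le288|B|/N
\]
Since $|B|$ grows like $R^m$, we have $p>4R^2$ for large $R$. Choose $h\in\mathbb{Z}_p^m$, $a,b\in\mathbb{Z}_p$ and $g\in\mathbb{Z}_q^m$ independently and uniformly. Let $A$ be the set of $z\in B$ for which $h\cdot z$ lies in $\{a,b,a+b\}$ if $k=2$, or in $\{a,b\}$ if $k=3$.

Say that $z$ and $z'$ \emph{clash} if $z\equiv z'\pmod2$ or $g\cdot z=g\cdot z'$. Let $A^*$ consist of the points of $A$ that clash with no other point of $A$. Both labels are injective on $A^*$, so the rule
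\begin{equation}
\label{eq:f}
f(z\bmod2)=g\cdot z\qquad(z\in A^*)
\end{equation}
defines a partial injection. As $q\ge N$, it extends to an injection $f:(\mathbb{Z}_2)^m\to\mathbb{Z}_q$.

Suppose that $z-z'$ is uniform modulo $2q$ and independent of $g$. By orthogonality of the characters of $\mathbb{Z}_q$:
\[
\mathbb{P}[g\cdot(z-z')=0]=\frac1q\sum_{t\in\mathbb{Z}_q}\mathbb{P}[t(z-z')\equiv0\bmod q]=\frac1q\sum_{s\mid q}\varphi(s)s^{-m}\le\frac2N
\]
where $\varphi$ is Euler's function. Adding the parity condition gives:
\begin{equation}
\label{eq:clash}
\mathbb{P}[z\text{ and }z'\text{ clash}]\le3/N
\end{equation}

\medskip
\noindent\textit{Step 4: Most selected patterns survive.} A pattern is \emph{selected} if $h\cdot x=a$ and $h\cdot y=b$, and also $h\cdot d=0$ when $k=3$. Its vertices then lie in $A$. It \emph{survives} if, in addition, they lie in $A^*$. Every pattern is selected with probability exactly $p^{-k}$; for $k=3$ this uses $0<\|d\|_2\le2R<p$.

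Choose a pattern uniformly and condition on its being selected. The pattern remains uniform, and $g$ remains uniform and independent of everything else. Given the pattern, $h$ is uniform on $\mathbb{Z}_p^m$ if $k=2$, and on the hyperplane $h\cdot d=0$ if $k=3$. The pattern survives unless one of three events occurs.

\smallskip
\emph{(a) Two of its vertices clash.} Up to sign, the difference of two vertices is one of $x$, $y$, $x-y$, $d$ and $x-y\pm d$. Each is asymptotically uniform modulo $2q$. There are at most six pairs, so by~\eqref{eq:clash} this event has probability at most $18/N+o(1)$.

\smallskip
\emph{(b) $k=3$ and the coordinates of $d$ have a common factor.} For fixed $s\ge2$, the probability that $s$ divides $d$ tends to $s^{-m}$. It is also $O_m(s^{-m})$ uniformly for large $R$, because each value of $d$ has probability $O_m(R^{-m})$ and $2R\mathcal{B}$ contains $O_m((R/s)^m)$ nonzero points of $s\mathbb{Z}^m$. By dominated convergence, this event has probability at most $\sum_{s\ge2}s^{-m}+o(1)\le2/N+o(1)$.

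\smallskip
\emph{(c) Event (b) does not occur, and a vertex clashes with a point of $A$ that is not a vertex.} Fix a pattern for which (b) does not occur, and a non-vertex $z\in B$. We claim that $\mathbb{P}[z\in A]\le3/p$.

For $k=2$, membership means that $h\cdot(z-z')=0$ for one of the three vertices $z'$. Each $z-z'$ is nonzero modulo $p$, which proves the claim.

For $k=3$, membership means that $h\cdot(z-x)=0$ or $h\cdot(z-y)=0$. The first has probability $1/p$ unless $z-x$ is a multiple of $d$ modulo $p$. In that exceptional case, all $2\times2$ minors of the matrix with columns $z-x$ and $d$ are divisible by $p$. They have absolute value at most $4R^2<p$, so they vanish. The coordinates of $d$ have no common factor, so $z=x+td$ for an integer $t\notin\{0,1\}$. Then $z$ is at distance at least $2\|d\|_2>2R$ from $x$ or from $x+d$, which is impossible within $B$. The same argument applies to $y$, and the claim follows.

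For each fixed vertex, equation~\eqref{eq:clash} and the equidistribution of $B$ modulo $2q$ show that the expected number of points of $B$ clashing with it is at most $(3/N+o(1))|B|$, uniformly in the vertex. Clashes depend only on $g$, and membership in $A$ is independent of $g$. Event (c) therefore has probability at most:
\[
4\cdot\frac3p\cdot\Bigl(\frac3N+o(1)\Bigr)|B|\le\frac14+o(1)
\]

\smallskip
Since $N\ge128$, the three probabilities sum to at most $20/128+1/4+o(1)$. This is less than $1/2$ for large $R$.

\medskip
\noindent\textit{Conclusion.} For large $R$, the expected number of surviving patterns is at least:
\[
\tfrac12\,(V_k+o(1))\,|B|^kp^{-k}\ge\tfrac13\,288^{-k}\,V_kN^k
\]
Fix $h,a,b,g$ attaining this number, and take $f$ from~\eqref{eq:f}. Write $\bar z=z\bmod2$. Parity is injective on $A^*$, so distinct surviving patterns have distinct lists of vertex parities.

For $k=2$, each surviving pattern gives a pair with $f(\bar x)+f(\bar y)=g\cdot(x+y)=f(\bar x\oplus\bar y)$. The density of matching pairs is therefore at least $c_4V_2$.

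For $k=3$, put $P_z=(\bar z,\,g\cdot z)$, which lies in $\Gamma_f$ for $z\in A^*$. Each surviving pattern gives a solution $P_{x+d}-P_x=P_{y+d}-P_y$ in $\Gamma_f$. Hence $\mathcal{E}(f)\ge c_4V_3N^3$, and for $q=N$ equation~\eqref{eq:energy} gives $\nu(f,f,f)\ge c_4V_3$.

Equations~\eqref{eq:V2} and~\eqref{eq:V3} now give both lower bounds. $\square$

\end{document}
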